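# Exact Boundary Complexity of Deep ReLU Binary Classifiers at Every Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the expected rate at which a great circle on the input sphere crosses the decision boundary of a random Gaussian deep ReLU classifier, for all widths, depths, weight variances and bias variances. Li estimated this rate from the expected tropical generator energy $\Gamma_L$ and, with biases, found the error to first order in the reciprocal widths. We show that the exact correction is a negative moment of a scalar sum of products of independent variables, and that it always lowers the rate. At depth $L$ and width $p$, an explicit integral gives its logarithm with error $O(1/p+L/p^2)$. At He initialization with biases the integral equals $e^{-5L/(8p)}$. At fixed width the rate has two critical weight variances, and for large $p$ He initialization lies strictly between them. Finally, for wide networks in high input dimension, we prove that the boundary size of a single network does not concentrate, and we identify its limit law.

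## 1 Introduction

A basic measure of the complexity of a classifier is the size of its decision boundary. On a sphere of inputs, this size is proportional to the rate at which great circles cross the boundary. Starting from the tropical description of ReLU networks [2, 24], Li [19] computed the expected energy $\Gamma_L$ of the zonotope generators of a random Gaussian network. Together with the output variance $q^{(L)}$, it gives an estimate $\rho_L\propto\sqrt{\Gamma_L/q^{(L)}}$ of the expected crossing rate $\rho_{\rm exact}$.

Theorem 3.4 of [19] gives the error of this estimate exactly when all biases vanish. With biases it gives the first-order term in the reciprocal widths. That term is of order $L/p$, so it does not describe networks whose depth is comparable with their width.

This work removes the restriction. We replace the random matrix recursion behind $\rho_{\rm exact}$ by a scalar one and obtain an exact formula (Theorem 3.1). The formula leads to a closed-form estimate that is asymptotically exact for $L=o(p^2)$ (Theorem 3.2). It also determines the order of $\rho_{\rm exact}$ as $L\to\infty$ at every fixed width, and reveals a phase that $\rho_L$ does not have (Theorem 3.4).

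We then consider one network. Its generator energy concentrates [19], but we show that its own crossing rate does not. In the wide, high-dimensional limit the fluctuation is an explicit function of the average output of the network (Theorem 3.5).

## 2 Related work

The closest work is [19], from which we use the conditional Rice formula and an identity for Wishart matrices. At infinite width, Di Lillo et al. [7] computed expected boundary volumes and Kogan et al. [18] computed zero-crossing densities. Hanin and Rolnick [15] bounded the size of activation boundaries at finite width. Özkan and Hirsch [21] gave a finite-width Kac–Rice formula conditional on the lower layers, and evaluated its average to leading order at fixed depth. We evaluate the average over the lower layers exactly.

The sign symmetry that turns ReLU gates into independent coins is standard. So are the resulting product formula for gradient norms and its log-normal limit with variance $5L/p$ [13, 14]. Lemma 4.1 is a version of this argument for the value and the gradient jointly. The logarithmic mean of the layer gain underlies the initialization of Sussillo and Abbott [23], and its fractional moments appear in [12]; see also [4] on finite-width shifts of criticality. Our upper critical variance is the familiar one at which the logarithmic gain has mean zero.

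Our analytic tools are Lindeberg's replacement method, an interpolation in the manner of Kahane [17], and identities for integrated geometric Brownian motion due to Bougerol, Yor and Dufresne [8, 20]. The exponents $1/2$ and $3/2$ in Theorem 3.4 arise by the same mechanism as for branching processes in a random environment [1, 11].

For individual networks, Francazi et al. [10] observed that the input-averaged output biases an untrained classifier towards one class. Di Lillo et al. [6] studied fluctuations of functionals such as excursion volumes for infinitely wide networks of growing depth. The size of the boundary requires a local limit theorem. We prove one by combining Berman's Fourier method [3] with a two-sample argument as in [5].

## 3 Crossing density of deep ReLU ensembles

**Random ReLU ensembles.** Let $L\ge2$, $p_0\ge2$ and $p_L=2$. Starting from $h^{(0)}=x\in\mathbb R^{p_0}$, set
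$$y^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)}\in\mathbb R^{p_l},\qquad h^{(l)}=(y^{(l)})^+ .$$
All parameters are independent, with $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_l^2/p_{l-1})$ and $b^{(l)}_i\sim\mathcal N(0,\sigma_{b,l}^2)$, where $\sigma_l>0$ and $\sigma_{b,l}\ge0$. The decision function is $g=y^{(L)}_1-y^{(L)}_2$. We write $\eta_l=\sigma_l^2/2$.

**The estimate from the generator energy.** Inputs lie on the sphere of radius $R$. A crossing is an isolated zero at which $g$ changes sign along a great circle, and $\rho_{\rm exact}$ is the expected number of crossings per unit length. The pre-activation variances [22] are
$$q^{(1)}=\sigma_1^2R^2/p_0+\sigma_{b,1}^2,\qquad q^{(l)}=\eta_lq^{(l-1)}+\sigma_{b,l}^2 .$$
Li [19] proved that $\Gamma_L=8(1+1/\pi)\eta_1\cdots\eta_L$ and introduced
$$\rho_L=\frac1{2\pi}\sqrt{\frac{\Gamma_L}{(1+1/\pi)\,p_0\,q^{(L)}}}=\frac1\pi\sqrt{\frac{\sigma_1^2\eta_2\cdots\eta_L}{p_0\,q^{(L)}}},\qquad \delta=\frac{\rho_{\rm exact}}{\rho_L}-1.\tag{1}$$

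**Variance shares and layer gains.** Unrolling the recursion splits $q^{(L)}$ into the shares
$$a_0=\frac{q^{(1)}\eta_2\cdots\eta_L}{q^{(L)}},\qquad a_l=\frac{\sigma_{b,l+1}^2\,\eta_{l+2}\cdots\eta_L}{q^{(L)}}\quad(1\le l\le L-1),$$
which sum to one. Let $m=1+\max\{l:a_l>0\}$. Thus $m=L$ if the output layer has a bias, and $m=1$ if no layer above the first has one. With independent standard Gaussians $\xi_{li}$, define
$$X_l=\frac2{p_l}\sum_{i=1}^{p_l}(\xi_{li}^+)^2,\qquad M_l=X_1\cdots X_l,\qquad M_0=1 .$$

**Theorem 3.1 (Exact crossing density).** *For all widths, depths and variances,*
$$\rho_{\rm exact}=\rho_L\cdot\prod_{l=m}^{L-1}\Big(1-\frac{1+p_l}{2^{p_l}}\Big)\cdot\mathbb E\Bigg[\Big(\sum_{l=0}^{m-1}\frac{a_l}{M_l}\Big)^{-1/2}\Bigg],\tag{2}$$
*where the integrand is zero if $M_{m-1}=0$. Moreover, $\delta<0$.*

For $m=1$ the expectation equals one and (2) is the zero-bias formula of [19]. With an output bias the product is empty.

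**An estimate at large depth.** Let $B$ be a standard Brownian motion and $G_t=e^{\sqrt5B_t-5t/2}$. For a probability measure $\mu$ with bounded support in $[0,\infty)$, put
$$\Psi(\mu)=\mathbb E\Big[\Big(\int G_t^{-1}\,\mu(dt)\Big)^{-1/2}\Big].$$
Let $\tau_l=\sum_{k=1}^l1/p_k$, and let $\mu_*$ put mass $a_l$ at $\tau_l$ for $0\le l\le L-1$.

We call the ensemble *homogeneous* if all hidden widths equal $p$, $\sigma_l\equiv\sigma_w$ and $\sigma_{b,l}\equiv\sigma_b>0$. In that case set
$$\eta=\frac{\sigma_w^2}2,\qquad\beta=\frac{\sigma_w^2R^2}{p_0\sigma_b^2},\qquad T=\frac{5L}{4p},\qquad\nu=1-\frac{2p}5\log\eta .$$
With the Legendre function $P_{-\nu}(\cosh y)=\frac1\pi\int_0^\pi(\cosh y+\sinh y\cos\varphi)^{-\nu}d\varphi$, define
$$\Phi(T,\nu)=\Big(\frac{e^{2(\nu-1)T}-1}{2(\nu-1)T}\Big)^{1/2}e^{-\nu^2T/2}\int_0^\infty y\,e^{-y^2/2}\,P_{-\nu}\big(\cosh(y\sqrt T)\big)\,dy.\tag{3}$$
The first factor is read as $1$ when $\nu=1$.

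**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold whenever all hidden widths are at least two.*

*(a) For every ensemble,*
$$\big|\log(1+\delta)-\log\Psi(\mu_*)\big|\le C\sum_{l=1}^{L-1}\frac1{p_l^2},\qquad e^{-5\tau_{L-1}/6}\le\Psi(\mu_*)\le1 .$$

*(b) For every homogeneous ensemble,*
$$\big|\log(1+\delta)-\log\Phi(T,\nu)\big|\le C\Big(\frac{1+\beta}p+\frac L{p^2}\Big).$$

**Corollary 3.3.** *For a homogeneous ensemble with $p\ge2$ and the initialization $\sigma_w^2=2$ of He et al. [16],*
$$\rho_{\rm exact}=\frac1{\pi R}\sqrt{\frac{\beta}{\beta+L}}\;\exp\Big(-\frac{5L}{8p}+O\Big(\frac{1+\beta}p+\frac L{p^2}\Big)\Big).$$
*In particular, as $p\to\infty$ with $\beta$ fixed, $\delta\to0$ if and only if $L/p\to0$.*

This follows from $\nu=1$ and $P_{-1}\equiv1$, since the factor before the exponential is $\rho_L$. For $L=p\to\infty$ the ratio $\rho_{\rm exact}/\rho_L$ tends to $e^{-5/8}\approx0.535$, whereas its linearization in $L/p$ gives $0.375$.

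**Remark.** The choice $\sigma_w^2=2e^{5/(2p)}$ gives $\nu=0$ and $\Phi^2=(1-e^{-2T})/(2T)$. Then $\rho_{\rm exact}\sim(\pi R)^{-1}\sqrt{\beta/L}$ for $1\ll L\ll p^2$ and bounded $\beta$. Raising the weight variance by about $5/p$ therefore removes the exponential loss.

**Fixed width.** For a homogeneous ensemble and $s>-1/2$, let
$$\psi(s)=\log\mathbb E[X_1^s;X_1>0]=\log\Bigg(2^{-p}\Big(\frac4p\Big)^s\sum_{k=1}^p\binom pk\frac{\Gamma(k/2+s)}{\Gamma(k/2)}\Bigg),$$
where $\Gamma(\cdot)$ is Euler's function. Put
$$\Lambda(s)=s\log\eta+\psi(s),\qquad\sigma_-^2=2e^{-\psi'(1/2)},\qquad\sigma_+^2=2e^{-\psi'(0)} .$$
Strict convexity of $\psi$ gives $\sigma_-<\sigma_+$.

**Theorem 3.4 (Two transitions).** *Fix all parameters of a homogeneous ensemble except $L$. Up to positive factors bounded above and below uniformly in $L$,*
$$\rho_{\rm exact}\asymp L^{-\kappa}\exp\Big(L\min_{0\le s\le1/2}\Lambda(s)\Big),\qquad\kappa=\begin{cases}0,&\sigma_w\notin[\sigma_-,\sigma_+],\\ 1/2,&\sigma_w\in\{\sigma_-,\sigma_+\},\\ 3/2,&\sigma_-<\sigma_w<\sigma_+.\end{cases}$$
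*As $p\to\infty$,*
$$\sigma_-^2=2-\frac{31}{12p^2}+O(p^{-3}),\qquad\sigma_+^2=2+\frac5p+O(p^{-2}).$$

The estimate $\rho_L$ has one transition, at $\sigma_w^2=2$, above which it has a positive limit. For $\sigma_w>\sigma_+$ the exact density is of order $(1-2^{-p})^L$, the order of the probability that no layer is entirely inactive. For $2<\sigma_w^2<\sigma_+^2$ it is exponentially smaller than this probability, although $\rho_L$ stays bounded away from zero.

**A single network.** For fixed parameters, let $\rho_{\rm net}$ be the number of crossings per unit length, averaged over a uniformly random great circle. Thus $\mathbb E\rho_{\rm net}=\rho_{\rm exact}$. If $\sigma_{b,L}>0$, Crofton's formula makes $\rho_{\rm net}$ proportional to the area of the boundary on the sphere [19, §D.6]. Let $\bar g$ be the average of $g$ over the sphere.

Set $k^{(1)}=\sigma_{b,1}^2$ and $k^{(l+1)}=\sigma_{l+1}^2\mathbb E[z_1^+z_2^+]+\sigma_{b,l+1}^2$, where $(z_1,z_2)$ is centered Gaussian with variances $q^{(l)}$ and covariance $k^{(l)}$. The infinite-width correlation at orthogonal inputs is $\zeta=k^{(L)}/q^{(L)}$.

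**Theorem 3.5 (Boundary size of one network).** *Fix $L$, $R^2/p_0$ and all variances, with $\sigma_{b,L}>0$. Then $0<\zeta<1$. As $p_0,\dots,p_{L-1}\to\infty$ at arbitrary relative rates,*
$$\mathbb E\,\Bigg|\frac{\rho_{\rm net}}{\rho_L}-\frac1{\sqrt{1-\zeta}}\exp\Big(-\frac{\bar g^2}{4(1-\zeta)q^{(L)}}\Big)\Bigg|\longrightarrow0 .\tag{4}$$
*Moreover, $\rho_{\rm net}/\rho_L$ converges in distribution to $(1-\zeta)^{-1/2}e^{-\zeta N^2/(2(1-\zeta))}$ with $N\sim\mathcal N(0,1)$. This limit has mean $1$ and variance $(1-\zeta^2)^{-1/2}-1>0$.*

At equal hidden widths, the generator energy $Z_L$ of one network satisfies $Z_L/\Gamma_L\to1$ in probability in this regime [19, (89)]. Substituting $Z_L$ for $\Gamma_L$ in (1) therefore estimates the ensemble rate. To estimate the network's own rate, one must also multiply by the factor in (4).

## 4 Derivation

The conditional covariance of a pre-activation and its derivative follows a random matrix recursion. Each fixed quadratic form in that matrix follows a scalar recursion, and these forms determine the joint law of the value and the gradient. Define
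$$V_1=q^{(1)},\quad V'_1=\frac{\sigma_1^2}{p_0},\qquad V_{l+1}=\eta_{l+1}X_lV_l+\sigma_{b,l+1}^2,\quad V'_{l+1}=\eta_{l+1}X_lV'_l.\tag{5}$$
Below, $\nabla$ is the gradient along the sphere.

**Lemma 4.1.** *Fix $x$ on the sphere and $1\le l\le L$. Let $N_0\in\mathbb R$ and $\mathbf N\in x^\perp$ be independent standard Gaussians, independent of the $X_k$. Then*
$$\big(y_1^{(l)}(x),\nabla y_1^{(l)}(x)\big)\overset d=\big(\sqrt{V_l}\,N_0,\sqrt{V_l'}\,\mathbf N\big).$$
*The same holds with $y_1^{(l)}-b_1^{(l)}$ and $V_l-\sigma_{b,l}^2$ in place of $y_1^{(l)}$ and $V_l$.*

*Proof.* Given the lower layers, a pre-activation has variance zero at $x$ only if its layer has no bias and the preceding layer is entirely inactive. By induction, almost surely each pre-activation is either nonzero at $x$ or identically zero near $x$. Hence $\nabla h_i^{(l)}=\mathbf 1\{y_i^{(l)}>0\}\nabla y_i^{(l)}$.

Fix $\alpha\in\mathbb R$ and $e\in x^\perp$, and set $Y_i=\alpha y_i^{(l)}+\langle e,\nabla y_i^{(l)}\rangle$. Given layers $1,\dots,l-1$, the pairs $(y_i^{(l)},Y_i)$ are i.i.d. centered Gaussian. Let $Q_l$ be the conditional variance of $Y_i$. Then $Q_1=\alpha^2V_1+|e|^2V_1'$ because $e\perp x$, and
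$$Q_{l+1}=\frac{\sigma_{l+1}^2}{p_l}\sum_{i=1}^{p_l}\mathbf 1\{y_i^{(l)}>0\}Y_i^2+\alpha^2\sigma_{b,l+1}^2 .$$

Suppose $y_i^{(l)}$ has positive conditional variance. Negating the pair preserves its law, so the indicator is a fair coin independent of $Y_i^2$. The sum then has the conditional law of $Q_l\sum_i(\xi_{li}^+)^2$. If the variance is zero, then $Q_l=0$ and the same statement holds. So $Q_{l+1}$ has the law of $\eta_{l+1}X_lQ_l+\alpha^2\sigma_{b,l+1}^2$ with $X_l$ independent of $Q_l$.

By induction, $Q_l\overset d=\alpha^2V_l+|e|^2V_l'$. Therefore
$$\mathbb E\exp(iY_1)=\mathbb E\exp\big(-(\alpha^2V_l+|e|^2V'_l)/2\big)$$
for all $(\alpha,e)$, which is the first claim. Dividing by the characteristic function of the independent bias gives the second. $\square$

**Crossing density.** Rice's formula is nonlinear in the covariance matrix. After a Gaussian bias is integrated out, however, it is the expectation of a fixed function of the value and the derivative. It can then be evaluated in any representation of their joint law. Using the one in Lemma 4.1 gives (2).

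**Large depth.** As a function of one gain $X_l$, the integrand of (2) belongs, up to a constant factor, to a one-parameter family. This lets us replace the gains by log-normal variables with a multiplicative error, which remains useful when the expectation is exponentially small (Appendix B). At fixed width, the integrand is governed by the minimum of the random walk $\log(\eta^lM_l)$ (Appendix C).

**A single network.** In high dimension $|\nabla g|$ is nearly constant over most of the sphere. So $\rho_{\rm net}$ is nearly proportional to the density at zero of $g(x)$ for a uniform input $x$. Appendix D compares this density with a Gaussian centered at $\bar g$.

## 5 Conclusion

Formula (2) reduces the expected boundary size of a Gaussian ReLU classifier to independent scalar gains, one for each hidden layer. It determines the correction to the generator-energy estimate when depth is comparable with width, and the order of the boundary size at every fixed width.

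Two questions remain. Between the ranges of Theorems 3.2 and 3.4, where $p\to\infty$ and $L\gtrsim p^2$, our closed form controls only the logarithm of the density. The limit law for one network is proved at fixed depth, and it would be of interest to let the depth grow with the width.

## A Notation

| Symbol | Meaning |
|---|---|
| $\phi_v$ | density of $\mathcal N(0,v)$ |
| $y^{(l)\prime}_i$ | arc-length derivative at a fixed point of a great circle |
| $\mathbf C^{(l)}$ | covariance of $(y_1^{(l)},y_1^{(l)\prime})$ given layers $1,\dots,l-1$ |
| $r(\mathbf C)$ | $\sqrt{\det\mathbf C}/C_{11}$, or $0$ if $C_{11}=0$; unchanged by positive scaling |
| $K_l$ | number of active units of layer $l$ at the input $x$ |
| $\mathcal F$ | parameters of layers $1,\dots,L-1$ |
| $\mathbb E_x$ | average over a uniform input, with the parameters fixed |

The constant $C$ may change between occurrences. It is absolute in Appendix B. In Appendices C and D it may depend on the quantities held fixed in the theorem being proved.

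## B Proofs

### B.1 The exact formula

We use two results of [19].

- **Conditional Rice formula** (Theorem 3.4(a) there): $\rho_{\rm exact}=\pi^{-1}\mathbb E\,r(\mathbf C^{(L)})$.
- **Wishart identity** (Lemma D.8 there): if $\mathbf K$ is the sum of the outer products of $n\ge2$ independent $\mathcal N(0,\mathbf T)$ vectors in $\mathbb R^2$, with $\mathbf T$ positive definite, then $\mathbb E\,r(\mathbf K)=r(\mathbf T)$.

**Layers above the last bias.** This step is as in [19]. Let $m\le l\le L-1$, and condition on layers $1,\dots,l-1$. Layer $l+1$ has no bias, so $\mathbf C^{(l+1)}$ is a multiple of the sum of the outer products of $(y_i^{(l)},y_i^{(l)\prime})$ over the active units. If $\mathbf C^{(l)}$ is singular, so is $\mathbf C^{(l+1)}$, and $r$ vanishes on both. Otherwise the gates are fair coins independent of the outer products. The Wishart identity applies when $K_l\ge2$, and $r(\mathbf C^{(l+1)})=0$ when $K_l\le1$. Hence
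$$\rho_{\rm exact}=\prod_{l=m}^{L-1}\Big(1-\frac{1+p_l}{2^{p_l}}\Big)\cdot\frac1\pi\mathbb E\,r(\mathbf C^{(m)}).\tag{6}$$

**The remaining layers.** We claim that
$$\mathbb E\,r(\mathbf C^{(m)})=\mathbb E\sqrt{V_m'/V_m}.\tag{7}$$
For $m=1$ this holds because $\mathbf C^{(1)}=\operatorname{diag}(V_1,V_1')$. For $m\ge2$, let $v=\sigma_{b,m}^2>0$. Every centered Gaussian pair $(z,z')$ with covariance $\mathbf C$ satisfies
$$\mathbb E\big[|z'|\,\phi_v(z)\big]=\frac1\pi r(\tilde{\mathbf C}),\qquad\tilde{\mathbf C}=\mathbf C+\operatorname{diag}(v,0).\tag{8}$$
To see this, let $y$ be $z$ plus an independent $\mathcal N(0,v)$ variable. The left side is the density of $y$ at zero times $\mathbb E[|z'|\mid y=0]$. These two factors are $(2\pi\tilde C_{11})^{-1/2}$ and $(2\det\tilde{\mathbf C}/(\pi\tilde C_{11}))^{1/2}$.

Take $(z,z')=(y_1^{(m)}-b_1^{(m)},y_1^{(m)\prime})$. Applying (8) given the lower layers shows that $\mathbb E[|z'|\phi_v(z)]=\pi^{-1}\mathbb E\,r(\mathbf C^{(m)})$. By Lemma 4.1, the same pair has the law of a Gaussian mixture with covariance $\operatorname{diag}(V_m-v,V'_m)$. Applying (8) to this mixture proves (7).

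Solving (5) and using (1) gives, when $M_{m-1}>0$,
$$\frac{V_m}{V_m'}=\frac{p_0}{\sigma_1^2}\Big(q^{(1)}+\sum_{l=1}^{m-1}\frac{\sigma_{b,l+1}^2}{\eta_2\cdots\eta_{l+1}M_l}\Big)=\frac1{(\pi\rho_L)^2}\sum_{l=0}^{m-1}\frac{a_l}{M_l}.$$
When $M_{m-1}=0$ we have $V_m'=0<V_m$. With (6) and (7), this proves (2).

**Sign of the error.** For positive arguments let
$$F(x_1,\dots,x_{m-1})=\Big(\sum_{j=0}^{m-1}\frac{a_j}{x_1\cdots x_j}\Big)^{-1/2},$$
and let $F=0$ if some argument is zero. Fix all arguments except $x_l$. Then
$$F=F|_{x_l=1}\cdot f_\omega(x_l),\qquad f_\omega(x)=\Big(\frac x{(1-\omega)x+\omega}\Big)^{1/2},\tag{9}$$
where $\omega\in(0,1]$ is the fraction of the sum contributed by the terms $j\ge l$ at $x_l=1$. If another argument is zero, both sides vanish for any $\omega$.

The function $f_\omega$ is strictly concave, and $\mathbb EX_l=1$. By Jensen's inequality, replacing the $X_l$ by $1$ one at a time cannot decrease $\mathbb EF$, and the last replacement increases it strictly. So $\mathbb EF<F(1,\dots,1)=1$ for $m\ge2$. For $m=1$ the product in (2) is less than one. This completes the proof of Theorem 3.1. $\square$

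### B.2 Replacing the gains

The variable $2(\xi^+)^2$ has first three moments $1,6,60$, so its second and third central moments are $5$ and $44$. A gain $X$ of width $p$ is an average of $p$ independent copies. Thus $U=X-1$ satisfies
$$\mathbb EU^2=\frac5p,\quad\mathbb EU^3=\frac{44}{p^2},\quad\mathbb EU^4=\frac{75}{p^2}+O(p^{-3}),\quad\mathbb EU^5=O(p^{-3}),\quad\mathbb EU^{2k}=O_k(p^{-k}).\tag{10}$$
Put
$$c(\omega)=\tfrac52f_\omega''(1)=\tfrac{15}8\omega^2-\tfrac52\omega .$$
On $[0,1]$ we have $-5/6\le c\le0$ and $|c'|\le5/2$.

**Lemma B.1.** *For all $p\ge1$ and $\omega\in(0,1]$,* $\;\big|\log\mathbb Ef_\omega(X)-\log\mathbb Ef_\omega(G_{1/p})\big|\le C/p^2$.

*Proof.* The derivatives of $f_\omega$ up to order four are bounded on $[1/2,3/2]$, uniformly in $\omega$. Also $\min(1,\sqrt x)\le f_\omega(x)\le\max(1,\sqrt x)$. So $f_\omega$ differs from its cubic Taylor polynomial at $1$ by at most $C(x-1)^4$ on all of $[0,\infty)$.

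With $w=e^{5/p}$, the variable $G_{1/p}$ has mean one and central moments $w-1$, $(w-1)^2(w+2)$ and $(w-1)^2(w^4+2w^3+3w^2-3)$ of orders two, three and four. Together with (10), this shows that both expectations equal $1+c(\omega)/p+O(p^{-2})$.

They are bounded below by $\mathbb E\min(1,\sqrt X)$ and $\mathbb E\min(1,\sqrt{G_{1/p}})$. These bounds are positive for every $p$ and tend to one, so taking logarithms preserves the order of the error. $\square$

Replace each $X_l$ in turn by an independent copy of $G_{1/p_l}$. Conditionally on the other arguments, (9) and Lemma B.1 show that the expectation of $F$ changes by a factor in $[e^{-C/p_l^2},e^{C/p_l^2}]$. The same then holds unconditionally. After all replacements the expectation is $\Psi(\mu_*)$.

Finally, $|\log(1-(1+p)2^{-p})|\le C/p^2$ for $p\ge2$. This proves the first inequality of Theorem 3.2(a).

### B.3 Dependence on the measure

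**Lemma B.2.** *If $\mu$ is supported on $[0,\tau]$, then $e^{-5\tau/6}\le\Psi(\mu)\le1$. If the quantile functions of $\mu$ and $\tilde\mu$ differ by at most $\varepsilon$, then $|\log\Psi(\mu)-\log\Psi(\tilde\mu)|\le5\varepsilon/2$.*

*Proof.* First let $\mu$ have masses $w_j>0$ at $t_1\le\dots\le t_n$, and put $t_0=0$ and $\Delta_i=t_i-t_{i-1}$. Then $\Psi=\mathbb EF$ with $F=(\sum_jw_j/(x_1\cdots x_j))^{-1/2}$, where the $x_i\overset d=G_{\Delta_i}$ are independent. Let $\omega_i$ be the random fraction of this sum contributed by $j\ge i$, so that $1=\omega_1\ge\dots\ge\omega_{n+1}=0$.

Multiplying $x_i$ by $z$ multiplies $F$ by $f_{\omega_i}(z)$. The process $G$ has generator $\frac52x^2\partial_x^2$. Hence
$$\frac{\partial\Psi}{\partial\Delta_i}=\mathbb E[F\,c(\omega_i)].\tag{11}$$
The bound $F\le\max_j(x_1\cdots x_j)^{1/2}$ justifies this use of Itô's formula and shows that the derivatives are continuous. At $\Delta=0$ we have $\Psi=1$. Integrating along the segment from $0$ to $\Delta$, with $-5/6\le c\le0$, gives the first claim.

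Next move the times linearly to another ordered list $t_i+h_i$, and put $h_0=0$. By (11) and summation by parts, the derivative of $\Psi$ along this path is
$$\mathbb E\Big[F\sum_ic(\omega_i)(h_i-h_{i-1})\Big]=\mathbb E\Big[F\sum_ih_i\big(c(\omega_i)-c(\omega_{i+1})\big)\Big].$$
Its absolute value is at most $\frac52\max_i|h_i|\,\Psi$, which gives the second claim for measures with common weights.

For general measures, put mass $1/n$ at the quantiles of levels $(i-\frac12)/n$ and let $n\to\infty$. The integrands are dominated by the maximum of $G^{1/2}$ on a bounded interval, so both claims pass to the limit. $\square$

This completes the proof of Theorem 3.2(a). At $\Delta=0$, (11) gives the linear term $\sum_lc(a_l+\dots+a_{L-1})/p_l$, which agrees with Proposition D.10 of [19].

### B.4 The closed form

**Passing to a density.** For a homogeneous ensemble, let $H_k=\sum_{j=k}^{L-1}\eta^{-j}$. Then
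$$a_k=\frac{\eta^{-k}+\beta\mathbf 1\{k=0\}}{\beta+H_0},\qquad\rho_L=\frac1{\pi R}\sqrt{\frac\beta{\beta+H_0}}.\tag{12}$$
Let $J_\beta$ have the law $(a_k)$, so that $\mu_*$ is the law of $J_\beta/p$. Define $J_0$ in the same way with $\beta=0$. For $0\le k<L$,
$$\frac{H_{k+1}}{H_k}=1-\Big(\sum_{j=0}^{L-1-k}\eta^{-j}\Big)^{-1}\le1-\frac1{H_0}.$$
Take $h=\lceil\beta\rceil$ and use $(1-1/H_0)^h\le H_0/(H_0+h)$. For $k\ge1$ we obtain
$$\Pr(J_0\ge k+h)\le\frac{H_k}{H_0+h}\le\Pr(J_\beta\ge k)\le\Pr(J_0\ge k).$$
So the quantiles of $J_0$ and $J_\beta$ differ by at most $h$.

Let $\tilde\mu$ have density proportional to $\eta^{-pt}$ on $[0,L/p]$. Under $\tilde\mu$, the integer $\lfloor pt\rfloor$ has the law of $J_0$. Lemma B.2 gives
$$|\log\Psi(\mu_*)-\log\Psi(\tilde\mu)|\le\frac{5(\beta+2)}{2p}.\tag{13}$$
The substitution $u=5t/4$ gives, for a standard Brownian motion $\tilde B$,
$$\Psi(\tilde\mu)=\Big(\int_0^Te^{2(\nu-1)u}du\Big)^{1/2}\mathbb E\,\mathcal A_T^{-1/2},\qquad\mathcal A_t=\int_0^te^{2(\tilde B_u+\nu u)}du.\tag{14}$$

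**The Brownian moment.** Moments of this kind are classical [8, 20]. We verify the form needed here:
$$\mathbb E\,\mathcal A_t^{-1/2}=t^{-3/2}e^{-\nu^2t/2}\int_0^\infty y\,e^{-y^2/(2t)}P_{-\nu}(\cosh y)\,dy.\tag{15}$$
For $\theta>0$ let $\alpha_\pm=(\sqrt{2\theta+\nu^2}\pm\nu)/2$, so that $\theta=2\alpha_+\alpha_-$. Yor's identity [20, Theorem 4.12] states that $\mathcal A$, stopped at an independent exponential time of rate $\theta$, has the law of $Z_1/(2Z_2)$. Here $Z_1\sim\mathrm{Beta}(1,\alpha_+)$ and $Z_2\sim\mathrm{Gamma}(\alpha_-)$ are independent. The Laplace transform in $t$ of the left side of (15) is therefore
$$\sqrt{\frac\pi2}\;\frac{\Gamma(\alpha_+)\,\Gamma(\alpha_-+\frac12)}{\Gamma(\alpha_++\frac12)\,\Gamma(\alpha_-+1)}.\tag{16}$$

By the Laplace transform of a Brownian hitting time, the transform of the right side is $\sqrt{2\pi}\int_0^\infty e^{-(\alpha_++\alpha_-)y}P_{-\nu}(\cosh y)\,dy$. Put $z=e^{-2y}$, so that
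$$\cosh y+\sinh y\cos\varphi=e^y\big(1-(1-z)\sin^2(\varphi/2)\big).$$
The mean of $\sin^{2j}(\varphi/2)$ on $[0,\pi]$ is $(\frac12)_j/j!$, where $(\cdot)_j$ is the rising factorial. The binomial series has terms of eventually constant sign, so we may integrate it termwise. The transform becomes
$$\sqrt{\frac\pi2}\sum_{j\ge0}\frac{(\nu)_j(\frac12)_j}{j!^2}\int_0^1z^{\alpha_+-1}(1-z)^jdz=\sqrt{\frac\pi2}\;\frac{{}_2F_1(\nu,\frac12;\alpha_++1;1)}{\alpha_+}.$$
This equals (16) by Gauss's summation formula, since $\alpha_+-\nu=\alpha_->0$. Both sides of (15) are continuous for $t>0$, so (15) follows.

Rescaling $y$ in (15) turns (14) into $\Psi(\tilde\mu)=\Phi(T,\nu)$. Together with (13) and part (a), this proves Theorem 3.2(b). $\square$

## C Large depth at fixed width

### C.1 A random walk estimate

**Lemma C.1.** *Let $S$ be a random walk from $0$ whose steps have a density, mean zero and finite variance. Put $A_n=\sum_{k=0}^ne^{-S_k}$. For $0\le s<1/2$,*
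$$\mathbb E[e^{-sS_n}A_n^{-1/2}]\asymp(n+1)^{-\kappa},$$
*where $\kappa=1/2$ if $s=0$ and $\kappa=3/2$ otherwise.*

*Proof.* Let $I_n=\min_{0\le k\le n}S_k$ and $u_n(\theta)=\mathbb E[e^{-\theta S_n};I_n\ge0]$. Let $u_n^-$ be the same quantity for $-S$. We use two known estimates for such walks:

- $u_n(0)\asymp(n+1)^{-1/2}$ [9, §§XII.7 and XVIII.5];
- $u_n(\theta)\asymp(n+1)^{-3/2}$ for each $\theta>0$ [1, Proposition 2.1].

Also, $\sum_{k=0}^n(k+1)^{-3/2}(n-k+1)^{-\kappa}\le C(n+1)^{-\kappa}$ for both values of $\kappa$.

Split the path at its minimum and reverse time on the first part. This gives
$$w_n:=\mathbb E\,e^{-sS_n+I_n/2}=\sum_{k=0}^nu_k^-(\tfrac12-s)\,u_{n-k}(s)\le C(n+1)^{-\kappa}.$$
Since $A_n\ge e^{-I_n}$, the upper bound follows.

For each $k\le n$ we have $\mathbf 1\{I_n\ge0\}\le\mathbf 1\{I_k\ge0\}\exp(\frac12\min_{k\le j\le n}S_j)$. The Markov property at time $k$ therefore gives
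$$\mathbb E[e^{-sS_n}A_n;I_n\ge0]\le\sum_{k=0}^nu_k(\tfrac12+s)\,w_{n-k}\le C\,u_n(s).$$
So $A_n$ has bounded mean under the probability measure proportional to $e^{-sS_n}\mathbf 1\{I_n\ge0\}$. Jensen's inequality under that measure gives $\mathbb E[e^{-sS_n}A_n^{-1/2}]\ge u_n(s)/\sqrt C$. $\square$

### C.2 The five cases

Put $n=L-1$. On $\{M_n>0\}$ let $S_k=\log(\eta^kM_k)$. By (2) and (12),
$$\rho_{\rm exact}=\frac1{\pi R}\mathbb E\big[(1+A_n/\beta)^{-1/2};M_n>0\big]\asymp\mathbb E[A_n^{-1/2};M_n>0],$$
because $A_n\ge1$. Under $\mathbb E_s$, let the steps be i.i.d. with law $e^{sz-\Lambda(s)}\Pr(\log(\eta X_1)\in dz,\ X_1>0)$. They have a density, finite variance and mean $\Lambda'(s)$. Then
$$\rho_{\rm exact}\asymp e^{n\Lambda(s)}\,\mathbb E_s[e^{-sS_n}A_n^{-1/2}].\tag{17}$$
Choose $s$ to minimize $\Lambda$ on $[0,1/2]$.

1. If $\sigma_w>\sigma_+$, then $s=0$ and the drift is positive. So $A_n$ increases to an almost surely finite limit, and the expectation in (17) is of order one.
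2. If $\sigma_w=\sigma_+$, then $s=0$ and the walk is centered. Lemma C.1 gives $\kappa=1/2$.
3. If $\sigma_-<\sigma_w<\sigma_+$, then $0<s<1/2$ and the walk is centered. Lemma C.1 gives $\kappa=3/2$.
4. If $\sigma_w=\sigma_-$, then $s=1/2$. By time reversal, $e^{-S_n/2}A_n^{-1/2}$ has the law of $(\sum_{k=0}^ne^{S_k})^{-1/2}$. This is case 2 for the walk $-S$.
5. If $\sigma_w<\sigma_-$, then $s=1/2$ and the same reversal gives case 1 for $-S$.

### C.3 Location of the transitions

We have $\psi'(s)=\mathbb E[X^s\log X;X>0]/\mathbb E[X^s;X>0]$. For $|u|\le1/2$ and a numerical constant $c_5$,
$$\log(1+u)=u-\frac{u^2}2+\frac{u^3}3+O(u^4),\qquad\sqrt{1+u}\,\log(1+u)=u-\frac{u^3}{24}+\frac{u^4}{24}+c_5u^5+O(u^6).$$
By (10), the event $|X-1|>1/2$ has probability $O(p^{-k})$ for every $k$. Given $X>0$, the gain stochastically dominates $2\xi^2/p$, so $\mathbb E[(1+X)\log^2X;X>0]=O(p)$. By the Cauchy–Schwarz inequality, that event contributes less than any power of $1/p$ to the expectations of these functions and of their Taylor polynomials.

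The denominators are $1-2^{-p}$ at $s=0$ and $1+O(1/p)$ at $s=1/2$. Substituting (10) gives
$$\psi'(0)=-\frac5{2p}+O(p^{-2}),\qquad\psi'(\tfrac12)=\frac{75-44}{24p^2}+O(p^{-3}).$$
Exponentiating completes the proof of Theorem 3.4. $\square$

## D A single network

We have $q^{(1)}>k^{(1)}$ and $q^{(l+1)}-k^{(l+1)}=\eta_{l+1}\mathbb E(z_1^+-z_2^+)^2$. By induction $\zeta<1$, and the output bias gives $\zeta>0$.

Write $q=q^{(L)}$ and $v=2(1-\zeta)q$. Split $g=g_0+\Delta$, where $\Delta=b_1^{(L)}-b_2^{(L)}$ is independent of all other parameters. Its density is fixed, bounded and square integrable. Throughout, $x$ and $x'$ are independent uniform inputs.

### D.1 Crossings as a density

Let $\lambda=\rho_L/\phi_{2q}(0)$. By (1) and (5), $\lambda^2=\frac4\pi\mathbb EV_L'$. Let $\lambda\,n(u)$ be the number of crossings of the level $u$ by $g_0$ per unit length, averaged over great circles. Then $\rho_{\rm net}/\rho_L=n(-\Delta)/\phi_{2q}(0)$, so (4) is equivalent to
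$$\mathbb E\,|n(-\Delta)-\phi_v(\bar g)|\to0.\tag{18}$$

Let $J(x)$ be the average of $|\langle e,\nabla g(x)\rangle|/\lambda$ over unit tangent vectors $e$. On each circle, $g_0$ has finitely many smooth pieces, each strictly monotone or constant. Changing variables on these pieces and averaging over circles gives, for bounded measurable $H$,
$$\int H(u)\,n(u)\,du=\mathbb E_x[J(x)H(g_0(x))].\tag{19}$$
Given $\mathcal F$, the processes $g/\sqrt2$ and $y_1^{(L)}$ have the same law. Lemma 4.1 therefore gives $J(x)\overset d=\sqrt{M_{L-1}}\,|\mathbf N|/\mathbb E|\mathbf N|$, which tends to $1$ in $L^1$.

Let $\mathcal G$ be the set of inputs at which $K_l\ge p_l/4$ in every hidden layer. It depends only on $\mathcal F$. The count $K_1$ is $\mathrm{Bin}(p_1,\frac12)$, and $K_l$ is conditionally $\mathrm{Bin}(p_l,\frac12)$ whenever the preceding layer has an active unit. Hence
$$\Pr(x\notin\mathcal G)\to0,\qquad\mathbb E|J(x)-\mathbf 1_{\mathcal G}(x)|\to0.\tag{20}$$

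### D.2 Regularity in the level

Condition on $x,x'$ and layers $1,\dots,l-1$. Let $d_l$ be the smaller of the conditional variances of $y_1^{(l)}(x)$ and $y_1^{(l)}(x)-y_1^{(l)}(x')$.

**Lemma D.1.** *If $p_0\ge4$ and all hidden widths are at least $12$, then $\mathbb E[d_L^{-1};x\in\mathcal G]\le C$.*

*Proof.* We have $d_1\ge\sigma_1^2|x-x'|^2/(4p_0)$. The variable $|x-x'|^2/(4R^2)$ has law $\mathrm{Beta}(\frac{p_0-1}2,\frac{p_0-1}2)$, and its reciprocal has mean $2(p_0-2)/(p_0-3)\le4$. So $\mathbb Ed_1^{-1}\le C$.

Under the conditioning above, suppose $d_l>0$. Write $z_i=y_i^{(l)}(x)$ and $\tilde z_i=y_i^{(l)}(x')$, and put
$$U_i=\min\{z_i^2,(z_i-\tilde z_i)^2\}/d_l .$$
The $U_i$ are i.i.d., and the Gaussian density bound gives $\Pr(U_i\le t)\le2\sqrt t$. By symmetry, the signs of the $z_i$ are independent of the $U_i$. If $z_i>0$, both $(z_i^+)^2$ and $(z_i^+-\tilde z_i^+)^2$ are at least $d_lU_i$. Therefore
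$$d_{l+1}\ge\frac{\sigma_{l+1}^2d_l}{p_l}\sum_{i:z_i>0}U_i .$$

On $\{K_l\ge p_l/4\}$, use the signs to select $h=\lfloor p_l/12\rfloor$ disjoint triples of active units. Let $D_1,\dots,D_h$ be the sums of $U_i$ over these triples. Then $\Pr(D_j\le t)\le8t^{3/2}$, so $\mathbb ED_j^{-1}\le C$. Since $(\sum_jD_j)^{-1}\le h^{-2}\sum_jD_j^{-1}$ and $p_l/h\le24$, the conditional expectation of $d_{l+1}^{-1}$ over the event $\{K_l\ge p_l/4\}$ is at most $C/d_l$. Iterating over the $L-1$ hidden layers proves the lemma. $\square$

For a fixed network, consider the law of $g_0(x)$ restricted to $\{x\in\mathcal G\}$. Its Fourier transform is $\hat f(t)=\mathbb E_x[\mathbf 1_{\mathcal G}(x)e^{itg_0(x)}]$. Given $\mathcal F,x,x'$, the difference $g_0(x)-g_0(x')$ is centered Gaussian with variance at least $2d_L$. Lemma D.1 gives
$$\mathbb E|\hat f(t)|^2\le\mathbb E[e^{-t^2d_L};x\in\mathcal G]\le\min(1,C/t^2).$$
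By Plancherel's theorem this restricted law almost surely has a density $f\in L^2$, and
$$\mathbb E\|f-f*\phi_\varepsilon\|_2^2\le C\int(1-e^{-\varepsilon t^2/2})^2\,t^{-2}\,dt\le C\sqrt\varepsilon .$$
By (19) and (20), also $\mathbb E\|n-f\|_1\le\mathbb E|J(x)-\mathbf 1_{\mathcal G}(x)|\to0$.

Now evaluate these functions at the independent point $-\Delta$. We use the bound on its density for $n-f$, and the Cauchy–Schwarz inequality for $f-f*\phi_\varepsilon$. We have $(f*\phi_\varepsilon)(-\Delta)=\mathbb E_x[\mathbf 1_{\mathcal G}(x)\phi_\varepsilon(g(x))]$, and (20) lets us remove the indicator. For each $\varepsilon>0$ this gives
$$\limsup\mathbb E\,\big|n(-\Delta)-\mathbb E_x\phi_\varepsilon(g(x))\big|\le C\varepsilon^{1/4}.\tag{21}$$

### D.3 The smoothed limit

The conditional covariance matrix of $(y_1^{(l)}(x),y_1^{(l)}(x'))$ converges in probability to the matrix with diagonal $q^{(l)}$ and off-diagonal $k^{(l)}$. For $l=1$ this follows from $\langle x,x'\rangle/R^2\to0$. At the next layer each entry is an average of $p_l$ conditionally i.i.d. terms. Their conditional mean and variance are continuous functions of the preceding matrix, so Chebyshev's inequality completes the induction.

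The diagonal entries are nonnegative and have mean $q^{(l)}$, so they converge in $L^1$. Their sum dominates the off-diagonal entry, which therefore also converges in $L^1$.

Averaging over one or both inputs shows that $\operatorname{Cov}(g(x),\bar g\mid\mathcal F,x)$ and $\operatorname{Var}(\bar g\mid\mathcal F)$ tend to $2\zeta q$ in $L^1$. The triple $(g(x),g(x'),\bar g)$ is centered Gaussian given $\mathcal F,x,x'$. Consequently
$$(g(x),g(x'),\bar g)\ \overset d\longrightarrow\ (Z+\sqrt v\,N_1,\ Z+\sqrt v\,N_2,\ Z),\tag{22}$$
where $Z\sim\mathcal N(0,2\zeta q)$ and the standard Gaussians $N_1,N_2$ are independent. Now
$$\mathbb E\big(\mathbb E_x\phi_\varepsilon(g(x))-\phi_{v+\varepsilon}(\bar g)\big)^2=\mathbb E\Big[\big(\phi_\varepsilon(g(x))-\phi_{v+\varepsilon}(\bar g)\big)\big(\phi_\varepsilon(g(x'))-\phi_{v+\varepsilon}(\bar g)\big)\Big].$$
The integrand on the right is a bounded continuous function of the triple. In the limit (22), its two factors are independent and centered given $Z$. So the expression tends to zero.

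Combine this with (21) and let $\varepsilon\to0$. Since $\phi_{v+\varepsilon}\to\phi_v$ uniformly, we obtain (18), and hence (4). The limit law follows from $\bar g\overset d\to Z$. Its mean and variance follow from $\mathbb Ee^{-tN^2/2}=(1+t)^{-1/2}$. This proves Theorem 3.5. $\square$
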